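\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal A}
\newcommand{\Ev}{\mathcal E}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\FT}{\texttt{Fed-Tier}}
\newcommand{\FS}{\texttt{Fed-SEL}}
\title{Federated Best-Arm Identification at the Gap-Entropy Limit\\ with Logarithmic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider fixed-confidence best-arm identification when the arms are divided among $N$ clients that communicate through a server. For client $i$, let $g_i$ be the smallest gap of its arms to the globally best arm, $H_i$ the sum of their inverse squared gaps, and $\Ent_i$ their gap entropy. We give an algorithm that, with probability $1-\delta$, finds the best arm while every client $i$ makes
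\[
O\Big(H_i\big(\log(1/\delta)+\Ent_i\big)+g_i^{-2}\log\big(N\log_2(4/g_i)\big)\Big)
\]
pulls and sends at most $\lceil\log_2(2/g_i)\rceil$ four-bit reports, followed by one arm label from the winning client. The first term is necessary for every client on every Bernoulli instance with means in $[1/4,3/4]$, after relabeling within the client. The second cannot be removed in general. We also prove a trade-off between messages and pulls that the algorithm matches in the worst case. These results improve the main theorem of Mitra, Pappas and Hassani. They also refine the recently established centralized gap-entropy bound: heterogeneity across clients reduces the entropy term by the mutual information between the owner of an arm and the scale of its gap.
\end{abstract}

\section{Introduction}
In federated best-arm identification, each client can sample its own set of bandit arms, and a server must determine which arm is best overall. Mitra, Pappas and Hassani \cite{MPH} introduced this problem together with the algorithm \FS. There, each client first finds its locally best arm, and the local winners are then compared through periodic reports. One round suffices when the clients are well separated.

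Their main theorem leaves two large costs. A client pays to separate its own top two arms even when both are far below the global optimum. Moreover, for a fixed reporting period, the number of rounds can be polynomial in the inverse gap. The authors raise the first issue themselves and leave lower bounds open.

Since then, the centralized problem has been settled. Up to an additive two-arm term, its sample complexity is $H(\log(1/\delta)+\Ent)$, where $H$ is the sum of the inverse squared gaps and $\Ent$ is the \emph{gap entropy} \cite{AKL,YZZ}. The algorithms that attain this bound repeatedly restart on the full arm set and place no limit on communication. This suggests a question.

\vspace{1mm}
\textit{Can every client attain its own instance-optimal sample complexity while sending only a few bits?}
\vspace{1mm}

We show that it can, up to an additive term that involves only the client's smallest gap.

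\subsection{Contributions}
$\bullet$ \textbf{Algorithm and guarantees:} We propose \FT{} and prove the bounds in the abstract (Theorem~\ref{thm:main}). The sample bound involves only global gaps. Up to a constant it is never larger than that of \FS, and it can be arbitrarily smaller. The bound on the number of reported bits does not depend on $\delta$, on $N$, or on the number of arms.

$\bullet$ \textbf{Benefit of heterogeneity:} Summed over clients, the entropy term is a \emph{conditional} entropy (Corollary~\ref{cor:total}). As a result, \FT{} can use an unbounded factor fewer pulls than any centralized learner that is not told the partition. A variant keeps the one-round property of \FS{} and needs only logarithmically many messages in the heterogeneity indices of \cite{MPH} (Corollary~\ref{cor:warm}).

$\bullet$ \textbf{Lower bounds:} The leading term is optimal for each client, even with unlimited communication (Theorem~\ref{thm:samples}). An algorithm that stays within a factor $B$ of the natural sample budget needs $\Omega(\log(1/\gamma)/\log(2B))$ messages when two clients are tied to within $\gamma$ (Theorem~\ref{thm:rounds}). A parameter of \FT{} attains this trade-off.

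\subsection{Related Work}
$\bullet$ \textbf{Centralized best-arm identification:} Successive elimination \cite{EMM} was sharpened in \cite{KKS,JMNB} to a cost of $\Delta^{-2}(\log(1/\delta)+\log\log(1/\Delta))$ per arm of gap $\Delta$. Chen and Li \cite{CL} conjectured the gap-entropy bound, and Chen, Li and Qiao \cite{CLQ} came close to it. It was proved by Aronow, Kallus and Lopatto \cite{AKL} and by Yao, Zhao and Zhou \cite{YZZ}. These two papers bound the expected number of pulls. We follow \cite{MPH} and give high-probability bounds, so our case $N=1$ is a high-probability form of their upper bound for bounded rewards.

We use several ideas from this line of work. Allocating error probability in proportion to sampling cost comes from \cite{CL,CLQ}. Bounds on the joint loss of near-optimal arms appear in \cite{AKL,YZZ}. The latter also sums over nested sets of such arms and adds a confidence penalty when few arms remain. Our sample lower bound adapts the swapping argument of \cite{AKL,YZZ} to a single client. The main new ingredients are a reversible elimination rule that needs no restarts, and an analysis showing that a coarse shared threshold is all the coordination it requires.

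$\bullet$ \textbf{Federated and collaborative identification:} The closest follow-up to \cite{MPH} is ICQ \cite{ICQ}, in which each client holds one arm. It sends a constant number of bits at geometrically spaced sample counts and uses $O(\Delta^{-2}\log(N/(\delta\Delta)))$ pulls per arm. We borrow from \cite{ICQ,MHP} the idea of quantizing a shrinking interval. When all agents share all arms, $O(\log(1/\Delta))$ rounds suffice at the price of a factor logarithmic in the number of arms \cite{Hillel}; see also \cite{KZ}. The models of \cite{RVK,CKTC} average an arm's mean across clients, and that of \cite{Luong} spends one bit per pull. To our knowledge, no earlier distributed algorithm attains a gap-entropy bound.

$\bullet$ \textbf{Lower bounds on interaction:} Bounds of order $\log(1/\Delta)/\log\log(1/\Delta)$ are known for collaborative rounds \cite{TZZ} and for batches \cite{TD}. For communication times fixed in advance, \cite{CKTC} shows that consecutive times must have a bounded ratio. Theorem~\ref{thm:rounds} has no $\log\log$ loss and lets each client decide from its data when to report. If sample optimality is required only as $\delta\to0$ on a fixed instance, three batches suffice \cite{Jin}. Our requirements are uniform in $\delta$ and in the instance.

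\section{Problem Formulation}\label{sec:problem}
A finite set $\A$ of at least two arms is partitioned into non-empty sets $\A_1,\dots,\A_N$. Only client $i$ can pull the arms of $\A_i$. Arm $a$ yields i.i.d.\ rewards in $[0,1]$ with mean $\mu_a$, independently of the other arms. There is a unique best arm $a^*$, with mean $\mu^*$. In the analysis we number the clients so that $a^*\in\A_1$. Set $\Delta_a=\mu^*-\mu_a$ for $a\ne a^*$, and
\[
\Delta_{a^*}=\min_{a\ne a^*}\Delta_a,\qquad g_i=\min_{a\in\A_i}\Delta_a,\qquad H_i=\sum_{a\in\A_i}\Delta_a^{-2},\qquad H=\sum_iH_i.
\]
Thus $g_1$ is the smallest gap of the instance. We write $T_i$ for the number of pulls made by client $i$. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants.

Communication takes place in rounds. In a round, the server sends messages and selects some clients. Each selected client samples adaptively for as long as it wishes and then replies with at least one bit. The round ends when all have replied. Only messages carry information, so elapsed time cannot be used for signaling. Shared randomness is allowed. \FS{} fits this model.

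\begin{problem}\label{prob}
Given $\delta$, design an algorithm that is $(0,\delta)$-PAC, meaning that on every instance it stops and outputs $a^*$ with probability at least $1-\delta$. Subject to this, minimize the pulls and the communication of each client.
\end{problem}

Two observations guide our design.
\begin{itemize}
\item \textbf{Observation 1:} To set aside an arm of gap $\Delta$, a client needs only an estimate of $\mu^*$ to within a fraction of $\Delta$. It need not know its own best arm.
\item \textbf{Observation 2:} Such an estimate stays accurate as long as \emph{some} near-optimal arm is being sampled. While there are many of these, losing track of $a^*$ does no harm, provided that $a^*$ can return later.
\end{itemize}

\section{Federated Tiered Search}
\FT{} (Algorithm~\ref{alg:main}) takes an integer $K\ge2$ and runs in stages $r=1,2,\dots$. It uses
\begin{equation}\label{eq:param}
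\eps_r=\tfrac14K^{-r},\qquad q_r=\eps_r^{-2},\qquad L=\log(10^6K^5/\delta),\qquad \Lambda_r=16\log(Nr).
\end{equation}
At the start of stage $r$, all active parties know a number $\theta_r$ that is meant to satisfy $\theta_r\le\mu^*\le\theta_r+4\eps_{r-1}$.

Each client keeps nested \emph{tiers} $\A_i=S_1\supseteq S_2\supseteq\cdots$; we omit the client index. Arms enter tiers and never leave them. During stage $r$, the \emph{level} of a non-empty tier is computed from the current tiers as
\begin{equation}\label{eq:level}
\ell(s)=L+\log\frac{W}{|S_s|q_s}+\frac{\Lambda_r}{|S_s|},\qquad\text{where } W=\sum_{s'}|S_{s'}|q_{s'}.
\end{equation}
Each arm has a stored \emph{main stream} of rewards, which is extended by new pulls only when necessary. The mean of its first $n$ entries is $\hat\mu_a(n)$.

\begin{algorithm}[H]
\caption{Federated Tiered Search (\FT)}\label{alg:main}
\begin{algorithmic}[1]
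\State Set $\theta_1=0$. All clients are active, with $S_1=\A_i$ and all other tiers empty.
\For{$r=1,2,\dots$}
\State \textbf{Promotion.} For $s=1,\dots,r-1$ in turn, each active client with $S_s\neq\emptyset$ computes $n=\lceil\ell(s)q_s\rceil$ and adds to $S_{s+1}$ every $a\in S_s\setminus S_{s+1}$ with $\hat\mu_a(n)\ge\theta_{s+1}-3\eps_s$.
\State \textbf{Report.} Each active client $i$ runs \texttt{Scan}$(\theta_r+(j-2)\eps_r)$ for $j=0,\dots,4K$. It reports the largest threshold $v_i$ whose scan returned an arm, or $v_i=-\infty$ if there is none.
\State \textbf{Update.} The server broadcasts $v=\max_iv_i$, or aborts if $v=-\infty$. Set $\theta_{r+1}=v-\eps_r$. Clients with $v_i\le v-4\eps_r$ become inactive. One more bit announces whether only one client remains.
\State \textbf{Stopping.} If only one client remains, it runs \texttt{Scan}$(\theta_{r+1}-2\eps_r)$. If exactly one arm is returned, it sends this arm to the server, which outputs it and stops.
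\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\texttt{Scan}$(\tau)$ at one client in stage $r$}
\begin{algorithmic}[1]
\State If $S_r=\emptyset$, return no arm. Otherwise set $\ell=\ell(r)$ and $n=\lceil4|S_r|\ell q_r\rceil$, and set a counter to $0$.
\For{each $a\in S_r$ in a fixed order, while fewer than two arms are recorded}
\State Draw fresh rewards $X$ from $a$, adding one to the counter for each, until one of the following occurs.
\State \quad (a) The counter reaches $n$. Then \emph{record} $a$ and reset the counter to $0$.
\State \quad (b) The counter is below $n$ and the sum of $X-\tau$ over these rewards of $a$ is below $-\ell/\eps_r$. Then \emph{abandon} $a$ and keep the counter.
\EndFor
\State Return the recorded arms.
\end{algorithmic}
\end{algorithm}

\textbf{Description of the tiers:} An arm that fails a promotion test is tested again in every later stage. As $W$ grows, low tiers account for a smaller share of the work and their levels tend to rise. An unlucky arm then receives more samples and can catch up. Retesting needs no communication, because the old thresholds are stored. The last term of \eqref{eq:level} pays for union bounds over clients and stages. It is shared among the arms of a tier, so its total cost is that of a single arm.

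\textbf{Description of the scan:} The scan leaves an arm once the evidence turns against it, as in quickest search over several sequences \cite{LPXG}. If every arm lies well below $\tau$, all are abandoned before the counter reaches $n$. Reaching $n$ therefore certifies that \emph{some} arm is near or above $\tau$, even though the recorded arm may not be that arm.

\textbf{Communication:} A stage takes one round while two or more clients are active. A client that is alone performs the server's update itself and sends nothing until it stops. A report has $4K+2$ possible values. For $K=2$, reports take four bits and broadcasts take five.

\section{Performance Guarantees for \FT}
\subsection{A Notion of Heterogeneity}
The \emph{scale} of arm $a$ is $u(a)=\lfloor\log_2(1/\Delta_a)\rfloor$. Following \cite{CL}, the gap entropy of client $i$ is
\[
\Ent_i=\sum_{u:\,\pi_{i,u}>0}\pi_{i,u}\log\frac1{\pi_{i,u}},\qquad \pi_{i,u}=\frac1{H_i}\sum_{a\in\A_i:\,u(a)=u}\Delta_a^{-2}.
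\]
Let $\Ent$ be the same quantity for the whole set $\A$.

\begin{definition}[Heterogeneity information]
Draw an arm $a\in\A$ with probability $\Delta_a^{-2}/H$. The heterogeneity information $I$ is the mutual information between the owner of $a$ and $u(a)$.
\end{definition}

We have $I=0$ when all clients have the same profile $\pi_{i,\cdot}$, and $I=\Ent$ when the arms of each client share one scale. By the definition of conditional entropy,
\begin{equation}\label{eq:chain}
\sum_iH_i\,\Ent_i=H(\Ent-I).
\end{equation}

\subsection{Main Result and Discussion}
\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/2]$, let $K\ge2$ be an integer, and set $R_i=\lceil\log_K(2/g_i)\rceil$. With probability at least $1-\delta$, all of the following hold for \FT.
\begin{itemize}
\item \textbf{(Consistency)} It stops and outputs $a^*$.
\item \textbf{(Communication-Complexity)} Each client $i\neq1$ sends at most $R_i$ reports. Client $1$ sends at most $\max_{i\ne1}R_i$ reports, and then the label of $a^*$. Each report has $\lceil\log_2(4K+2)\rceil$ bits.
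\item \textbf{(Sample-Complexity)} For every client $i$,
\begin{equation}\label{eq:main}
T_i\le CK^4\Big[H_i\Big(\log\frac1\delta+\Ent_i\Big)+\frac1{g_i^2}\log\Big(N\log_2\frac4{g_i}\Big)\Big].
\end{equation}
\end{itemize}
\end{theorem}

Summing \eqref{eq:main} and using \eqref{eq:chain} gives the total cost.

\begin{corollary}\label{cor:total}
For $K=2$, with probability at least $1-\delta$,
\[
\sum_iT_i\le C\Big[H\Big(\log\frac1\delta+\Ent-I\Big)+\sum_i\frac1{g_i^2}\log\Big(N\log_2\frac4{g_i}\Big)\Big].
\]
\end{corollary}

\FS{} saves rounds on well-separated instances by paying for local gaps. The same exchange is available here. Suppose that $N\ge2$ and that each client has a positive gap $\Delta_i^*$ between its own top two arms. The heterogeneity indices of \cite{MPH} are $\sigma_{i1}=\Delta_i^*/g_i$ and $\sigma_{1i}=\Delta_1^*/g_i$ for $i\ne1$. Let $H_i^{\rm loc}$ and $\Ent_i^{\rm loc}$ be computed on the instance $\A_i$ alone, and let $\bar g_i=\min\{g_i,\Delta_i^*\}$.

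\begin{corollary}\label{cor:warm}
In this setting there is an algorithm for which, with probability at least $1-\delta$, the output is $a^*$, each client $i\ne1$ sends at most $1+\lceil\log_2\sigma_{i1}\rceil_+$ messages, client $1$ sends at most $1+\max_{i\ne1}\lceil\log_2\sigma_{1i}\rceil_+$ messages, and for all $i$,
\[
T_i\le C\Big[H_i^{\rm loc}\Big(\log\frac N\delta+\Ent_i^{\rm loc}\Big)+\frac1{\bar g_i^{2}}\log\Big(\frac N\delta\log_2\frac4{\bar g_i}\Big)\Big].
\]
\end{corollary}

Both proofs are in Appendix~\ref{app:upper}. We discuss the results for $K=2$.

$\bullet$ (\textbf{Comparison with \FS}) The bound on $T_i$ in \cite[Theorem 1]{MPH} is at least a constant times $\sum_{a\in\A_i}\Delta_a^{-2}\log\frac{N|\A_i|}{\delta\Delta_a}$, and it diverges as $\Delta_i^*\to0$.\footnote{One step of the proof in \cite{MPH} uses $2/9<1/8$. Replacing its elimination constant $8$ by $12$ repairs this and changes none of the orders compared here.} Since $\Ent_i\le\log|\A_i|$, our bound is at most a constant times this sum. For $i\ne1$ it is unaffected by local ties. With reporting period $P$, the round bound of \FS{} can be of order $g_i^{-2}/P$ up to logarithms, with $O(\log(1/g_1))$ bits per round. We use $O(\log(2/g_i))$ bits in all. Corollary~\ref{cor:warm} stays within the sample bound of \FS{} and also needs just one round when all indices are at most $1$. Its message count is logarithmic in the indices, whereas that of \cite{MPH} is quadratic.

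$\bullet$ (\textbf{Benefit of Heterogeneity}) Take Bernoulli arms with $\mu^*=3/4$. Give client $i$ exactly $4^{i-1}$ arms of gap $2^{i-N-1}$, and also give $a^*$ to client $1$. Then $H=(N+1)4^N$, every $\Ent_i$ is zero, and $I=\Ent\ge\log\frac{N+1}2$. The additive terms sum to $O(4^N\log(N+1))$, so \FT{} makes $O(H\log(1/\delta))$ pulls in total. A centralized learner that receives the same arms in random order needs $\Omega(H\log(N/\delta))$ pulls, by Theorem~\ref{thm:samples}(i) for a single client. The gain comes from the partition itself, which groups arms of similar difficulty.

\textbf{Proof Sketch for Theorem \ref{thm:main}:} We do not try to keep $a^*$ in the top tier at every stage. We show instead that \emph{more than half} of the $\eps_r$-optimal arms of client $1$ reach tier $r$ in stage $r$. This keeps $\theta_r$ accurate and prevents a wrong stop. Suppose there are $k$ such arms. In tiers of size at most $2k$, the term $\Lambda_r/|S_s|$ makes the loss of $k/4$ of them summable over $r$. Larger tiers consist mostly of other arms, so their levels can be bounded using data independent of the $k$ arms. Losses in those tiers then need a union bound over $k$ only.

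\section{Lower Bounds}
In this section $\delta\le1/100$ and $\lambda=\log(1/\delta)$. The partition is fixed, rewards are Bernoulli, and the algorithm is $(0,\delta)$-PAC on all Bernoulli instances with a unique best arm. Proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:samples}
The following hold even with unlimited communication.
\begin{itemize}
\item[(i)] Fix an instance with means in $[1/4,3/4]$ and a client $i$. Permute the means within $\A_i$ uniformly at random. If, with probability at least $1/2$, the algorithm outputs the best arm and $T_i\le M$, then $M\ge cH_i(\lambda+\Ent_i)$.
\item[(ii)] Let $\Gamma$ be a set of $J\geq1$ numbers of the form $2^{-u}$ with integer $u\ge2$. For $a\in\A$ and $\gamma\in\Gamma$, consider the instance in which $a$ has mean $1/2+\gamma$ and all other arms have mean $1/2$. Suppose that on each such instance, with probability at least $1/2$, the algorithm outputs $a$ after at most $X/\gamma^2$ pulls of $a$. Then $X\ge c\log(NJ)$.
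\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:rounds}
Let clients $i\ne j$ hold $m\ge2$ arms each, and let $B\ge1$ and $\gamma\in(0,1/8]$. Suppose that for every $\eps\in[\gamma,1/8]$ and every instance with smallest gap at least $\eps$, with probability at least $1-\delta$, the algorithm outputs the best arm and $T_i,T_j\le Bm\lambda/\eps^2$.

Consider any instance with means in $[1/4,3/4]$ in which all arms of $\A_i\cup\A_j$ have mean at least $\mu^*-\gamma$. With probability at least $1/2$, the number of messages sent by client $j$ is at least
\[
\frac12\left\lfloor\frac{\log(1/(8\gamma))}{\log(10^6B)}\right\rfloor .
\]
\end{theorem}

\textbf{Discussion:} The bound \eqref{eq:main} is invariant under relabeling within a client, so Theorem~\ref{thm:samples}(i) shows that its first term is optimal. Part (ii) combines effects known from \cite{Farrell,SJR}. Applied to clients with one arm each, it shows that the additive term cannot be dropped.

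To compare Theorems~\ref{thm:main} and~\ref{thm:rounds}, suppose all gaps are at least $\eps$ and let $\bar u=\lfloor\log_2(1/\eps)\rfloor$. Gibbs' inequality with weights $2^{u-\bar u-1}$ gives
\[
H_i\Ent_i\le\sum_{a\in\A_i}4^{u(a)+1}\big(\bar u-u(a)+1\big)\le Cm/\eps^2.
\]
So if $m\lambda\ge\log(N\log_2(4/\gamma))$, then \FT{} satisfies the hypothesis of Theorem~\ref{thm:rounds} with $B=CK^4$. On those instances of the theorem that have $g_j\ge\gamma/2$, client $j$ sends at most $\lceil\log_K(4/\gamma)\rceil$ reports. Up to constants, its message count is therefore optimal for every $K$, and its reported bits are optimal for $K=2$.

The theorem also explains why Corollary~\ref{cor:warm} is a separate result. Take two clients with means $\{\mu^*,\mu^*-\gamma/4\}$ and $\{\mu^*-\gamma/2,\mu^*-3\gamma/4\}$. Both heterogeneity indices equal $1/2$, yet finishing in one round forces $B\ge c\gamma^{-1/3}$. No algorithm has both the one-round property and the sample bound \eqref{eq:main} with constant $K$.

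\section{Conclusion and Future Work}
A shared threshold, refined by a few bits per round, lets every client attain its own gap-entropy bound up to an additive term. The number of messages used to maintain it is optimal in the worst case. Some questions remain.
\begin{itemize}
\item Every client pays the additive term in \eqref{eq:main}, but we prove it necessary only for the owner of $a^*$, and only in the worst case. With many small clients, these terms can make our total exceed the centralized bound. Can this be avoided with the same communication?
\item Theorem~\ref{thm:rounds} concerns nearly tied clients. The optimal number of messages on an arbitrary instance is open.
\item We have not optimized constants, bounded expected costs, or treated the Byzantine clients of \cite{MPH}.
\end{itemize}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:upper}
The proof has four steps.
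\begin{itemize}
\item \textbf{Step 1:} Scans do not certify false thresholds, and poor arms do not climb far (Lemmas~\ref{lem:scan} and~\ref{lem:up}).
\item \textbf{Step 2:} Most near-optimal arms of client $1$ have small downward deviations (Lemma~\ref{lem:down}).
\item \textbf{Step 3:} An induction over stages gives consistency and the round bound (Lemma~\ref{lem:induct}).
\item \textbf{Step 4:} We bound the pulls through the final tiers (Lemmas~\ref{lem:cost} and~\ref{lem:ent}).
\end{itemize}

All rewards may be drawn in advance. Each arm has its main stream and one independent stream for each of the at most $4K+2$ scans of each stage. Hoeffding's lemma and Ville's inequality give, for any stream $(X_t)$ with mean $\mu$, either sign, and $\eta,x>0$,
\begin{equation}\label{eq:ville}
\P\Big(\sup_{n\ge0}\sum_{t\le n}\big(\pm(X_t-\mu)-\eta\big)>x\Big)\le e^{-8\eta x}.
\end{equation}
We often use $\sum_{s:\,q_s\le x}q_s\le4x/3$, which holds because $q_{s+1}=K^2q_s\ge4q_s$.

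\begin{lemma}\label{lem:scan}
There is an event $\Ev_1$ of probability at least $1-e^{-L}$ on which the following holds for all clients and stages $r$. If \texttt{Scan}$(\tau)$ returns $j\in\{1,2\}$ arms in stage $r$, then the client has at least $j$ arms of mean greater than $\tau-\eps_r$.
\end{lemma}
\begin{proof}
Since $\theta_{r+1}\le\theta_r+K^{1-r}$, every threshold satisfies $\tau\le\theta_r+K^{1-r}\le2$. The resets of the counter divide a scan into at most two segments, which use disjoint sets of arms. An arm is recorded exactly when a segment reaches $n$ pulls. Each arm contributes at least $-\ell/\eps_r-2\ge-2\ell/\eps_r$ to the sum of $X-\tau$ over its segment. That sum is therefore at least $-2|S_r|\ell/\eps_r\ge-n\eps_r/2$.

Suppose a segment reaches $n$ pulls using only arms of mean at most $\tau-\eps_r$. Then its centered rewards sum to at least $n\eps_r/2$. Given the history before the segment, these are martingale differences, each in a predictable interval of length one; we pad with zeros if the segment ends early. By the Azuma--Hoeffding inequality, the probability is at most
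\[
e^{-n\eps_r^2/2}\le e^{-2|S_r|\ell}\le e^{-2L}(Nr)^{-32}.
\]
Stage $r$ has at most $2(4K+2)N\le10KN$ segments. The union bound gives $20Ke^{-2L}\le e^{-L}$.
\end{proof}

Set $Y_{a^*}=0$. For $a\ne a^*$, let $Y_a$ be the supremum of $n\Delta_a^2$ over all $n$ with $\hat\mu_a(n)\ge\mu_a+\Delta_a/2$, or $0$ if there is no such $n$. For every arm, put
\[
Q_a=K^2\Delta_a^{-2}(196+Y_a/L).
\]
Order each $\A_i$ by non-increasing mean. Let $z_1=L$, and $z_i=L+\log N$ for $i\ne1$.

\begin{lemma}\label{lem:up}
\begin{itemize}
\item[(i)] The $Y_a$ are independent, and $\P(Y_a>y)\le e^{-y/2}$.
\item[(ii)] There is an event $\Ev_2$ of probability at least $1-2e^{-L}$ on which, for every $i$ and all non-negative non-increasing weights $(c_a)_{a\in\A_i}$,
\[
\sum_{a\in\A_i}c_aY_a\le3\sum_{a\in\A_i}c_a+4z_i\max_ac_a.
\]
\item[(iii)] If $\theta_s\ge\mu^*-4\eps_{s-1}$ and an arm $a\ne a^*$ belongs to $S_s$, then $q_s\le Q_a$.
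\end{itemize}
\end{lemma}
\begin{proof}
For (i), apply \eqref{eq:ville} with $\eta=\Delta_a/4$ and $x=y/(4\Delta_a)$.

Part (i) gives $\E e^{Y_a/4}\le2$. So the partial products of $e^{Y_a/4}/2$ along $\A_i$ form a non-negative supermartingale. Except with probability $e^{-z_i}$, the first $j$ of the $Y_a$ sum to at most $3j+4z_i$ for every $j$. Summation by parts and a union bound over $i$ give (ii).

For (iii), note that $q_1=16K^2\le Q_a$. If $s\ge2$, then $a$ passed a test, so $\hat\mu_a(n)\ge\mu^*-7\eps_{s-1}$ for some $n\ge Lq_{s-1}$. If $\Delta_a<14\eps_{s-1}$, then $q_{s-1}<196\Delta_a^{-2}$. Otherwise $\hat\mu_a(n)\ge\mu_a+\Delta_a/2$, and so $q_{s-1}\le\Delta_a^{-2}Y_a/L$. In both cases $q_s=K^2q_{s-1}\le Q_a$.
\end{proof}

For Step 2, let
\[
G_r=\{a\in\A_1:\mu_a\ge\mu^*-\eps_r\},\qquad k_r=|G_r|\geq1.
\]
These sets are deterministic and nested. Let $D_{a,s}$ be the largest value of
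\[
\eps_s\sup_{n\ge0}\sum_{t\le n}(\mu_a-X_t-\eps_s)
\]
over the main stream of $a$ and its scan streams for stage $s$. There are $4K+3\le6K$ such streams, so \eqref{eq:ville} gives
\begin{equation}\label{eq:D}
\P(D_{a,s}>x)\le6Ke^{-x}\qquad(x>0).
\end{equation}
For $G\in\{G_1,G_2,\dots\}$, define
\[
b_s(G)=|\{a\in\A_1\setminus G:q_s\le Q_a\}|,\qquad V(G)=\sum_{s\ge1}b_s(G)q_s.
\]
The sum is finite almost surely. Put $L'=L-\log(1084K^4)$. We call $a\in G_r$ \emph{reliable in stage $r$} if both of the following hold:
\begin{align}
D_{a,s}&\le L'+\log\frac{V(G_r)}{b_s(G_r)q_s}&&\text{for all $s$ with }b_s(G_r)>0,\label{eq:typeI}\\
D_{a,s}&\le L'+\log\frac{q_r}{q_s}+\frac{\Lambda_r}{2k_r}&&\text{for all }s\le r.\label{eq:typeII}
\end{align}
This definition involves only the streams, not the run of the algorithm.

\begin{lemma}\label{lem:down}
There is an event $\Ev_3$ of probability at least $1-0.7\delta$ on which, for every $r$, more than $k_r/2$ arms of $G_r$ are reliable in stage $r$.
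\end{lemma}
\begin{proof}
Let $p=6Ke^{-L'}=0.006504\,\delta$. We show that, for every $r$, each of the two conditions fails for fewer than $k_r/4$ arms.

Condition \eqref{eq:typeI} depends on $r$ only through $G=G_r$. Fix $G$, and let $k=|G|$ and $j=\lceil k/4\rceil$. Condition on the streams of the arms outside $G$, which fixes every $b_s(G)$. The arms of $G$ now violate \eqref{eq:typeI} independently. By \eqref{eq:D}, each does so with probability at most $p\sum_sb_s(G)q_s/V(G)=p$; if $V(G)=0$ the condition is empty. So at least $j$ arms violate it with probability at most $2^kp^j\le(16p)^j$. Distinct sets $G$ have distinct sizes, so each $j$ arises from at most four of them. The total probability is at most $64p/(1-16p)\le68p$.

Now fix $r$ and let $j=\lceil k_r/4\rceil$. The arms of $G_r$ violate \eqref{eq:typeII} independently, each with probability at most $\frac43pe^{-\Lambda_r/(2k_r)}$. At least $j$ do so with probability at most
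\[
(64p/3)^je^{-\Lambda_r/8}\le(64p/3)\,r^{-2}.
\]
The sum over $r$ is at most $36p$. Finally, $104p\le0.7\delta$.
\end{proof}

\begin{lemma}\label{lem:induct}
On $\Ev_1\cap\Ev_2\cap\Ev_3$, the following hold at the start of every stage $r$ that is executed.
\begin{itemize}
\item[(a)] Client $1$ is active, and $\theta_s\le\mu^*\le\theta_s+4\eps_{s-1}$ for all $s\le r$.
\item[(b)] The tiers of client $1$ satisfy $|S_s|\ge k_s/2$ for all $s<r$.
\end{itemize}
Moreover, no client $i\ne1$ is active after stage $R_i$, and the algorithm outputs $a^*$ in some stage $r\le R_1$ with $k_r=1$.
\end{lemma}
\begin{proof}
Both statements hold for $r=1$, since $4\eps_0=1$. Assume that they hold at the start of stage $r$. All tiers below are those of client $1$. Write $G=G_r$ and $k=k_r$.

\emph{Comparing $W$ and $V(G)$.} Let $c_a=q_r$ for $a\in G$, and $c_a=\Delta_a^{-2}<q_r$ for $a\in\A_1\setminus G$. These weights are non-increasing. Let $\Phi$ be their sum. Lemma~\ref{lem:up}(ii) gives $\sum_ac_aY_a\le7L\Phi$, and hence
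\[
V(G)\le\frac43\sum_{a\in\A_1\setminus G}Q_a\le\frac43\cdot203K^2\Phi\le271K^2\Phi.
\]
For $a\in\A_1$, let $s(a)$ be the largest $s<r$ with $a\in G_s$, or $1$ if there is none. By (b) and $S_1=\A_1$, we have $2W\ge\sum_aq_{s(a)}$. Either $s(a)+1\ge r$, or $s(a)+1<r$ and $a\notin G_{s(a)+1}$. In both cases $c_a\le q_{s(a)+1}=K^2q_{s(a)}$. So $\Phi\le2K^2W$. Since $W$ never decreases, throughout stage $r$ we have
\begin{equation}\label{eq:W}
W\ge\frac{V(G)}{542K^4}\qquad\text{and}\qquad W\ge\frac{kq_r}{2K^2}.
\end{equation}

\emph{Bounding the levels.} Consider any computation of $\ell(s)$ in stage $r$, where $s\le r$. If $|S_s|>2k$, then $|S_s|<2|S_s\setminus G|\le2b_s(G)$, by (a) and Lemma~\ref{lem:up}(iii). By \eqref{eq:level} and \eqref{eq:W}, $\ell(s)$ is then at least the right side of \eqref{eq:typeI}. If $|S_s|\le2k$, the same two equations show that $\ell(s)$ is at least the right side of \eqref{eq:typeII}. So every reliable arm satisfies $D_{a,s}\le\ell(s)$.

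\emph{Reliable arms reach $S_r$.} If a reliable arm $a$ is tested at tier $s<r$, then $n\geq \ell(s)q_s$, and
\[
\hat\mu_a(n)\ge\mu_a-\eps_s-\frac{D_{a,s}}{n\eps_s}\ge\mu_a-2\eps_s\ge\mu^*-3\eps_s\ge\theta_{s+1}-3\eps_s.
\]
So $a$ passes. Tiers are processed in increasing order, so every reliable arm is in $S_r$ before the scans begin. By Lemma~\ref{lem:down}, this proves (b) for stage $r+1$.

\emph{Reliable arms are not abandoned.} If $\tau\le\mu^*-2\eps_r$, the partial sums of $X-\tau$ for a reliable arm are at least $-D_{a,r}/\eps_r\ge-\ell(r)/\eps_r$. A scan that returns fewer than two arms has visited all of $S_r$. Therefore:
\begin{equation}\label{eq:complete}
\text{if $\tau\le\mu^*-2\eps_r$, then \texttt{Scan}$(\tau)$ returns two arms or returns every reliable arm.}
\end{equation}

\emph{The update.} By (a), some threshold of the report step lies in $(\mu^*-3\eps_r,\mu^*-2\eps_r]$. A reliable arm exists, so \eqref{eq:complete} gives $v_1>\mu^*-3\eps_r$. Lemma~\ref{lem:scan} gives $v<\mu^*+\eps_r$. Thus $\mu^*-4\eps_r<\theta_{r+1}<\mu^*$ and $v_1>v-4\eps_r$. This proves (a) for stage $r+1$ and completes the induction.

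\emph{Termination.} If client $i\ne1$ is active in stage $r=R_i$, then $g_i\ge8\eps_r$. Lemma~\ref{lem:scan} gives $v_i<\mu^*-7\eps_r<v-4\eps_r$, so the client becomes inactive.

The stopping scan is run by client $1$, with a threshold in $(\mu^*-6\eps_r,\mu^*-2\eps_r)$. If $k_r\ge2$, at least two arms are reliable, and by \eqref{eq:complete} the algorithm does not stop. If $k_r=1$, then $a^*$ is reliable, and a single returned arm must be $a^*$. Finally, suppose that stage $r=R_1$ is reached. Since $R_1\geq R_i$ for all $i$, only client $1$ remains after the update. No arm other than $a^*$ has mean above $\mu^*-7\eps_r$. By Lemma~\ref{lem:scan} and \eqref{eq:complete}, the stopping scan returns exactly one arm.
\end{proof}

For Step 4, fix a client $i$ and write $R=R_i$. Note that $q_R\le64K^2g_i^{-2}$. Let $h_s=|S_s|q_s$ for the final tiers of this client, and put
\[
\overline W=\sum_sh_s,\qquad \Psi=\sum_{s:\,h_s>0}h_s\Big(L+\log\frac{\overline W}{h_s}\Big).
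\]

\begin{lemma}\label{lem:cost}
If client $i$ takes part in at most $R$ stages, then $T_i\le CK(\Psi+\Lambda_Rq_R)$.
\end{lemma}
\begin{proof}
The scans of stage $r$ have at most $10K$ segments, each of at most $5|S_r|\ell(r)q_r$ pulls. The function $x\mapsto x(L+\log(\overline W/x))$ is increasing on $(0,\overline W]$, so
\[
|S_r|\ell(r)q_r\le h_r\big(L+\log(\overline W/h_r)\big)+\Lambda_rq_r.
\]
Summing over $r\le R$ bounds the cost of the scans as claimed.

Next, let $a$ be the $j$-th arm to enter $S_s$, with ties broken arbitrarily. Whenever $a$ is tested at tier $s$, we have $|S_s|\ge j$. Such a test in stage $r$ needs a main stream of length at most
\[
q_s\Big(1+L+\log\frac{\overline W}{jq_s}\Big)+\frac{\Lambda_rq_s}{|S_s|}.
\]
Samples are reused, so we charge the first term once per pair $(a,s)$ and the second once per test. Since $m!\ge(m/e)^m$, the first terms sum to at most $\sum_sh_s(2+L+\log(\overline W/h_s))\le2\Psi$. The second terms sum to at most $\sum_{r\le R}\sum_{s<r}\Lambda_rq_s\le\Lambda_Rq_R$.
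\end{proof}

\begin{lemma}\label{lem:ent}
There is an event $\Ev_4$ of probability at least $1-e^{-L}$ such that, on $\Ev_1\cap\dots\cap\Ev_4$, every client $i$ satisfies
\[
\Psi\le CK^2\big[H_i(L+\Ent_i)+g_i^{-2}\log N\big].
\]
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:up}(iii) and~\ref{lem:induct}, $a\in S_s$ implies $s\le R$ and $q_s\le Q_a$. This also holds for $a=a^*$, because $q_{R_1}\le64K^2g_1^{-2}\le Q_{a^*}$. Lemma~\ref{lem:up}(ii) with $c_a=\Delta_a^{-2}$ gives
\begin{equation}\label{eq:LW}
L\overline W\le\frac43L\sum_{a\in\A_i}Q_a\le CK^2\big(LH_i+g_i^{-2}\log N\big).
\end{equation}

For the rest of $\Psi$, let $w_u=K^24^u$ and define the deterministic weights
\[
\omega_s=\frac14\Big(\frac{q_s}{q_R}+\sum_u\pi_{i,u}\min\Big\{\frac{q_s}{w_u},\frac{w_u}{q_s}\Big\}\Big),\qquad1\le s\le R.
\]
They sum to at most $\frac14(\frac43+\frac83)=1$. Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
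\sum_sh_s\log\frac{\overline W}{h_s}\le\sum_sh_s\log\frac1{\omega_s}\le\sum_{a\in\A_i}Z_a,\qquad Z_a=\sum_{s\le R:\,q_s\le Q_a}q_s\log\frac1{\omega_s}.
\end{equation}
Each $Z_a$ is a function of $Y_a$, so the $Z_a$ are independent. From $\omega_s\ge q_s/(4q_R)$ and $\log x\le\sqrt x$, we get $0\le Z_a\le2\sum_{s\le R}\sqrt{q_sq_R}\le4q_R$.

To bound the mean of $Z_a$, let $u=u(a)$ and $y_a=4(196+Y_a)$, so that $Q_a\le w_uy_a$. We have $\log(1/\omega_s)\le\log(4/\pi_{i,u})+|\log(q_s/w_u)|$. Also $\sum_{s:\,q_s\le w_u}q_s\log(w_u/q_s)\le2w_u$, again by $\log x\le\sqrt x$. Hence
\[
Z_a\le\frac43w_uy_a\Big(\log\frac4{\pi_{i,u}}+\log y_a\Big)+2w_u.
\]
By Lemma~\ref{lem:up}(i), $\E[y_a\log y_a]\le C$. Since $w_u\le K^2\Delta_a^{-2}$, it follows that
\[
\sum_a\E Z_a\le CK^2H_i(1+\Ent_i).
\]
The inequality $e^x\le1+2x$ on $[0,1]$ gives $\E\exp\big(\sum_aZ_a/(4q_R)\big)\le\exp\big(2\sum_a\E Z_a/(4q_R)\big)$. By Markov's inequality, except with probability $e^{-L}/N$,
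\[
\sum_aZ_a\le2\sum_a\E Z_a+4q_R(L+\log N).
\]
Let $\Ev_4$ be the event that this holds for all clients. Combine it with \eqref{eq:LW} and \eqref{eq:gibbs}, and use $g_i^{-2}\le H_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The four events hold together with probability at least $1-0.7\delta-4e^{-L}\ge1-\delta$. Lemma~\ref{lem:induct} gives consistency and the communication bounds. Lemmas~\ref{lem:cost} and~\ref{lem:ent} give
\[
T_i\le CK^3\big[H_i(L+\Ent_i)+g_i^{-2}\log(NR_i)\big].
\]
Since $L\le CK\log(1/\delta)$ and $R_i\le\log_2(4/g_i)$, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:warm}]
Each client first runs \FT{} by itself on $\A_i$, with $K=2$ and confidence parameter $\delta/(2N)$. With probability at least $1-\delta/2$, the events $\Ev_1,\dots,\Ev_4$ hold for all these runs. By Lemma~\ref{lem:induct}, client $i$ then finds its best arm $a_i$ in a stage $r_i$ with $\Delta_i^*/16\le\eps_{r_i}<\Delta_i^*$.

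For $\rho=2^{-j}$, a \emph{$\rho$-report} is an estimate of $\mu_{a_i}$ from fresh pulls, accurate to $\rho/2$ except with probability $\delta/(4Nj^2)$, and rounded to the nearest multiple of $\rho$. By Hoeffding's inequality it costs $O(\rho^{-2}\log(Nj/\delta))$ pulls. With probability at least $1-\delta/2$, every report made gives an interval of half-width $\rho$ that contains $\mu_{a_i}$.

Client $i$ first sends $a_i$, the value $\rho_i=\eps_{r_i}/4$, and a $\rho_i$-report. The server discards every client whose interval lies strictly below that of another remaining client. While two or more remain, it asks those with the largest $\rho_i$ to halve $\rho_i$ and report again. It outputs the arm of the last client.

Client $1$ is never discarded, and client $i\ne1$ is discarded once $\rho_1,\rho_i<g_i/4$. So client $i\ne1$ is asked only when $\rho_i\ge g_i/4$, and client $1$ only when $\rho_1\ge g_i/4$ for some $i\ne1$. Initially $\rho_i<\Delta_i^*/4$, which gives the message counts. Also $\rho_i\ge\bar g_i/64$ throughout. Adding the geometrically growing costs of the reports to the bound \eqref{eq:main} for the local run gives the claim.
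\end{proof}

\section{Proofs of Theorems \ref{thm:samples} and \ref{thm:rounds}}\label{app:lower}
Write $T(a)$ for the number of pulls of arm $a$. We use a standard change of measure.

\begin{lemma}\label{lem:com}
Let $\mu$ and $\nu$ be vectors of Bernoulli means in $[1/8,7/8]$, with ties allowed. Let $F$ be an event determined by the algorithm's randomness, the first $\lfloor n_a\rfloor$ rewards of each arm with $\mu_a\ne\nu_a$, and all rewards of the other arms. Put $\kappa=10\sum_{a:\,\mu_a\neq\nu_a}n_a(\mu_a-\nu_a)^2$.
\begin{itemize}
\item[(i)] If $\P_\mu(F)\ge1/4$, then $\P_\nu(F)\ge e^{-4(\kappa+1)}$.
\item[(ii)] If $\P_\nu(F)\le\delta$ and $\kappa\le\lambda/40$, then $\P_\mu(F)\le1/10$.
\item[(iii)] If $a$ is not the unique best arm of $\nu$, then $\P_\nu(\text{output is }a)\le\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
The Bernoulli divergence satisfies $\kl(x,y)\le(x-y)^2/(y(1-y))$. Data processing therefore gives $\kl(\P_\mu(F),\P_\nu(F))\le\kappa$. Also $\kl(x,y)\ge x\log(1/y)-h(x)$, where $h\le1$ is the binary entropy. This proves (i). For (ii), use the monotonicity of $\kl$ and $\kl(0.1,\delta)\ge0.1\lambda-0.33>\lambda/40$, which holds because $\lambda\ge4.6$.

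For (iii), choose an arm other than $a$ with maximal mean and raise its mean by $\eta>0$. The probability of outputting $a$ within $n$ pulls is then at most $\delta$, and it is continuous in $\eta$. Let $\eta\to0$ and then $n\to\infty$.
\end{proof}

Let $\mu$ have means in $[1/4,3/4]$ and a unique best arm $a^*$, and let $a$ be any arm. Moving $\mu_a$ by $\Delta_a$ creates a tie with $a^*$. So parts (ii) and (iii) give
\begin{equation}\label{eq:few}
\P_\mu\Big(\text{output is }a^*,\ T(a)\le\frac{\lambda}{400\Delta_a^2}\Big)\le\frac1{10}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
(i) We follow the strategy of \cite{AKL,YZZ}, permuting only within $\A_i$. Absorb the random permutation into the algorithm. It remains $(0,\delta)$-PAC and becomes equivariant under permutations of $\A_i$. Let $E$ be the event that it outputs $a^*$ with $T_i\le M$, so that $\P_\mu(E)\ge1/2$. For $a\in\A_i$, set $x_a=\Delta_a^2\,\E_\mu[T(a)\mid E]$. By \eqref{eq:few}, given $E$ we have $T(a)>\lambda/(400\Delta_a^2)$ with probability at least $4/5$. Hence
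\begin{equation}\label{eq:first}
x_a\ge\frac\lambda{500},\qquad M\ge\sum_{a\in\A_i}\frac{x_a}{\Delta_a^2}\ge\frac{\lambda H_i}{500}.
\end{equation}

For each scale $u$ present in $\A_i$, let $\xi_u$ be the smallest $x_a$ at that scale. Fix $X\ge\lambda/500$ and let $J$ be the number of scales with $\xi_u\le X$. We claim that $\log J\le CX$ whenever $J\geq1$. Since $X$ is bounded below, we may assume $J\ge3$.

Choose a minimizing arm at each of these scales, and discard $a^*$ if it was chosen. Let $b$ be the remaining arm with the largest gap. For each of the other remaining arms $a$, of which there are at least $J-2$, define
\[
I_a=\Big(\frac\lambda{400\Delta_a^2},\frac{10X}{\Delta_a^2}\Big],\qquad F_a=\Big\{\text{output is }a^*,\ T(a)\in I_a,\ T(b)\le\frac{10X}{\Delta_b^2}\Big\}.
\]
By Markov's inequality, $\P_\mu(F_a)\ge\frac12(1-\frac15-\frac1{10}-\frac1{10})>\frac14$. Change the means of $(a,b)$ to $(\mu^*,\mu_a)$. Since $|\mu_a-\mu_b|\le\Delta_b$, Lemma~\ref{lem:com}(i) applies with $\kappa\le200X$.

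Now exchange the labels $a$ and $b$. The resulting vector $\nu$ is $\mu$ with $\mu_b$ raised to $\mu^*$, and it does not depend on $a$. Equivariance gives
\[
\P_\nu\big(T(b)\in I_a\big)\ge e^{-800X-4}.
\]
The arms $a$ have distinct scales, so any number lies in at most $2+\log_4(1000X)$ of the intervals $I_a$. Therefore $(J-2)e^{-800X-4}\le2+\log_4(1000X)$, which proves the claim.

Rank the scales by increasing $\xi_u$, and let $j(u)$ be the rank of $u$. The claim with $X=\xi_u$ gives $\log j(u)\le C\xi_u$. Gibbs' inequality with weights $1/(2j(u)^2)$ yields
\[
\Ent_i\le\log2+2C\sum_u\pi_{i,u}\xi_u\le\log2+2CM/H_i.
\]
Together with \eqref{eq:first}, this proves (i).

(ii) Let $F_{a,\gamma}$ be the event that the output is $a$ and $\lambda/(400\gamma^2)<T(a)\le X/\gamma^2$. By \eqref{eq:few}, it has probability at least $2/5$ on the instance indexed by $(a,\gamma)$. In particular $X>\lambda/400$. When all means equal $1/2$, Lemma~\ref{lem:com}(i) shows that it has probability at least $e^{-40X-4}$. At most $1+\log_4(100X)$ of these events can occur together, and there are $|\A|J\geq NJ$ of them. So $NJe^{-40X-4}\le1+\log_4(100X)$, which gives $\log(NJ)\le CX$.
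\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Let $\mu$ be the given instance. Put $\beta=10^6B$ and $t(\eps)=10^{-6}m\lambda/\eps^2$. The budget at accuracy $\eps$ is then $\beta t(\eps)=t(\eps/\sqrt\beta)$.

For $\eps\in[\gamma,1/8]$, write $t=t(\eps)$. Let $U(j,i,\eps)$ be the event that the pull count of client $j$ first exceeds $t$ in some round, and that client $i$ makes at most $\beta t$ pulls up to and including that round. We claim that
\begin{equation}\label{eq:U}
\P_\mu\big(U(j,i,\eps)\big)\ge0.88.
\end{equation}

Consider the truncated run in which client $j$ is frozen when it requests pull number $\lfloor t\rfloor+1$, while the other clients finish the current round. Their actions in that round do not depend on the reply of $j$, so the truncated run determines $U(j,i,\eps)$. Let $T'(a)$ count the pulls of $a$ in this run. Some $a\in\A_j\setminus\{a^*\}$ has $\E_\mu T'(a)\le t/(m-1)\le2t/m$. Let $F$ be the event that $U(j,i,\eps)$ fails, that $T'(a)\le200t/m$, and that the truncated run does not output $a$. This event depends on arm $a$ only through its first $\lfloor200t/m\rfloor$ rewards.

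Let $\nu$ be $\mu$ with $\mu_a$ raised to $\mu^*+\eps$, a change of at most $2\eps$. Its best arm is $a$, and its smallest gap is $\eps$. On $F$ there are two cases. If $j$ is never frozen, the truncated run is the real run, and it does not output $a$. If $j$ is frozen, client $i$ exceeds its budget. The hypothesis therefore gives $\P_\nu(F)\le\delta$. We have $\kappa\le10\cdot(200t/m)\cdot4\eps^2\le\lambda/40$, so Lemma~\ref{lem:com}(ii) gives $\P_\mu(F)\le0.1$. Under $\mu$, the event $T'(a)>200t/m$ and the output of $a$ each have probability at most $0.01$. This proves \eqref{eq:U}. The same bound holds with $i$ and $j$ exchanged.

Suppose that both $U(j,i,\eps)$ and $U(i,j,\eps/\sqrt\beta)$ occur. Then $j$ passes $t$ pulls in a round strictly earlier than the one in which $i$ passes $\beta t$. Through that later round, $j$ makes at most $\beta^2t$ pulls. So the earlier round is completed, and in it $j$ sends a message while its pull count lies in $(t,\beta^2t]$.

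Apply this with $\eps=\beta^{-k}/8$ for $k=0,\dots,J-1$, where $J=\lfloor\log(1/(8\gamma))/\log\beta\rfloor$; we may assume $J\geq1$. All the accuracies used are at least $\gamma$, and the $J$ intervals $(t,\beta^2t]$ are disjoint. Each interval contains no message with probability at most $0.24$. By Markov's inequality, with probability at least $0.52$, at least $J/2$ of them contain a message.
\end{proof}

\end{document}
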